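# UNDECIDABILITY OF EIGENVALUE OPTIMIZATION AND FLATNESS ON THE PLANAR NONCOMMUTATIVE TV SCREEN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planar TV screen consists of the pairs of self-adjoint operators with $X^4+Y^4\preceq1$. In experiments of Klep and Povh, the semidefinite relaxations for eigenvalue optimization over this set always had flat solutions, as they provably do over the noncommutative ball. We construct a polynomial whose smallest eigenvalue on the planar TV screen is attained only by operators having absolutely continuous spectrum. We then consider sums of hermitian squares with rational coefficients and degree below a fixed large bound. For these it is undecidable whether the smallest eigenvalue is positive, and it is undecidable whether some relaxation has a flat optimal solution. The proofs encode conditions on Cauchy transforms of measures in two noncommuting variables.

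*Key words and phrases.* noncommutative polynomial, TV screen, flat extension, Löwner order, Cauchy transform, Hilbert's tenth problem.

## 1. Introduction

The smallest eigenvalue of a noncommutative (nc) polynomial under archimedean constraints is the limit of a sequence of semidefinite programs [HM04, PNA10]. A flat optimal solution to one of these programs certifies the value and produces a minimizing tuple of matrices. Over the nc ball and the nc polydisc a single program suffices, and flatness can always be achieved [CKP12]. See [HKM12] for general convex constraints.

Klep and Povh [KP16] proposed a randomized search for flat solutions and proved that it succeeds at once on the ball and the polydisc. They tested it on the TV screens $1-X^4-Y^4\succeq0$ and $1-X^4-Y^4-Z^4\succeq0$, where it again succeeded at once on every instance [KP16, Table 1]. Is there a theorem behind this table? The planar case looks especially promising. The equation $X^4+Y^4=1$ makes $X^2$ and $Y^2$ central, so its irreducible solutions have size at most two.

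The negative results we know of concern other situations. Non-attainment and undecidability occur when there are two commuting families of variables [Slo19, JNV+20, MSZ23], as do unbounded relaxation levels [Pak26]. Suitably chosen constraints give matrix convex hulls that are not semialgebraic [ANT19]. Every $C^*$-algebra with an infinite-dimensional irreducible representation has elements whose norm is not attained in finite dimensions [CS19], but the ball shows that these need not be polynomials. Closest to our setting is [HKM16], which shows that the first Lasserre–Parrilo lift of the bent TV screen $1-X^2-Y^4\succeq0$ is not exact.

### 1.1. Contribution and reader's guide

We prove the following for the single constraint $1-X^4-Y^4\succeq0$.

- There is a polynomial with no matrix minimizer, and hence with no flat optimal solution at any level (Theorem 5.2).
- For some fixed $d$, no algorithm decides whether a rational sum of hermitian squares of degree at most $d$ has positive smallest eigenvalue (Theorem 7.1).
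- For such polynomials, no algorithm decides whether a flat optimal solution exists, even when the optimal value is known to be $0$ (Theorem 7.2).

The degrees involved are large, and we do not estimate them.

Section 3 describes the spectral measures of ordered pairs of operators, extending a theorem of Ameur to tuples of vectors. Section 4 contains the main construction, which turns a linear system of conditions on measures and their Cauchy transforms into one nc polynomial. Section 5 uses it to force the arcsine law. Section 6 shows that a linear problem for matrix functions with positive real part is undecidable. Section 7 encodes that problem and its dual.

## 2. Preliminaries

### 2.1. Notation

Let $g=1-X^4-Y^4$ and $S=\{g\}$. Hilbert spaces are real and separable, possibly of finite dimension. We write $\mathcal D_S^\infty$ for the pairs $(X,Y)$ of bounded self-adjoint operators with $g\succeq0$, using the same letters for variables and operators. For a symmetric $f\in\mathbb R\langle X,Y\rangle$ put
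$$f_\star=\inf\{\langle f(X,Y)\xi,\xi\rangle : (X,Y)\in\mathcal D_S^\infty,\ \|\xi\|=1\}.$$
A triple $(X,Y,\xi)$ attaining $f_\star$ is a *minimizer*. It is a *matrix minimizer* if the space is finite-dimensional. A *zero* of a sum of hermitian squares $f=\sum r_k^*r_k$ is a triple with $(X,Y)\in\mathcal D_S^\infty$, $\xi\ne0$ and $r_k(X,Y)\xi=0$ for all $k$.

### 2.2. Relaxations and flatness

Let $2s\ge\max(4,\deg f)$. The relaxation of level $s$ minimizes $L(f)$ over symmetric linear functionals $L$ on polynomials of degree at most $2s$, subject to $L(1)=1$, $L(q^*q)\ge0$ and $L(h^*gh)\ge0$. We call $L$ *flat* if its Hankel matrices on words of length $\le s$ and of length $\le s-2$ have equal rank.

The quadratic module of $S$ is archimedean, since $\frac32-X^2-Y^2=g+(X^2-\frac12)^2+(Y^2-\frac12)^2$. So the following applies.

**Theorem 2.1** ([PNA10, Theorems 1 and 2 and their proofs]). *The optimal values of the relaxations converge to $f_\star$, and $f$ has a minimizer. If level $s$ has a flat optimal solution, then $f$ has a matrix minimizer of size less than $2^{s+1}$.*

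Thus a sum of hermitian squares has $f_\star=0$ if and only if it has a zero. In that case it has a matrix minimizer if and only if some level has a flat optimal solution. Indeed, the functional of a matrix minimizer is then optimal at every level, and the ranks of its Hankel matrices stabilize.

### 2.3. Spectral measures

Given a self-adjoint $T$, define the measure $\omega_{v,v'}$ by $\int\phi\,d\omega_{v,v'}=\langle\phi(T)v,v'\rangle$. For a tuple $\alpha$ of vectors put $\omega_\alpha=(\omega_{\alpha_i,\alpha_j})$. Every compactly supported positive semidefinite matrix measure $\mu$ is realized in this way on $L^2(\mu)$. The realization is unique on the reducing subspace generated by the tuple, and that subspace is finite-dimensional if $\mu$ has finite support.

We work on the interval $\Omega=(-4,4)$ with coordinate $\tau$, and set
$$t=(4+\tau)/8,\qquad u=\sqrt t,\qquad w=\sqrt{1-t}.$$
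Note that $\tau=8u^2-4$. For a finite measure $\sigma$ on $\Omega$ with values in the symmetric matrices, let
$$\hat\sigma(z)=\int\frac{d\sigma(\tau)}{z-\tau},\qquad \check\sigma(\gamma)=\int\frac{\tau\,d\sigma(\tau)}{4-\gamma\tau}.$$
If $\sigma(\Omega)=0$, then $z^2\hat\sigma(z)=4\check\sigma(4/z)$.

**Definition 2.2.** The measure $\sigma$ is *Löwner-positive* if $\sigma(\Omega)=0$ and $\hat\sigma(z)\succeq0$ for all real $|z|>4$. Equivalently, $\sigma(\Omega)=0$ and $\check\sigma\succeq0$ on $(-1,1)$. We write $\mu\preccurlyeq\nu$ if $\mu,\nu\succeq0$ and $\nu-\mu$ is Löwner-positive.

If $-4\preceq T\preceq T'\preceq4$, then $(z-T)^{-1}\preceq(z-T')^{-1}$ for $|z|>4$. So if the spectral measures $\mu,\nu$ of one tuple for $T$ and for $T'$ live on $\Omega$, then $\mu\preccurlyeq\nu$.

## 3. Spectral Measures and the Löwner Order

We need a converse to the last observation. For a single vector it follows from Ameur's theorem on Hilbert couples [Ame03]. The use of rank-one perturbations goes back to Löwner; see [Hei19].

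**Proposition 3.1.** *Let $T_1,T_2$ be self-adjoint operators of norm at most $2$ on $\mathcal K_1,\mathcal K_2$. Let $\alpha,\beta$ be tuples in these spaces with $\omega_\alpha\preccurlyeq\omega_\beta$. Then there are isometries $U_i:\mathcal K_i\to\mathcal K_1\oplus\mathcal K_2$ such that*
$$U_1\alpha=U_2\beta,\qquad U_1\,t(T_1)\,U_1^*+U_2\,(1-t(T_2))\,U_2^*\preceq1. \tag{1}$$

*Proof.* Put $\varphi=t^{-1}-1$. Consider measures $\mu,\nu$ with compact support in $\Omega$, realized by $(T_1,\alpha)$ and $(T_2,\beta)$. Write $\mu\to\nu$ if there is an operator $C$ with
$$C\alpha=\beta,\qquad C^*C\preceq1,\qquad C^*\varphi(T_2)C\preceq\varphi(T_1). \tag{2}$$
This does not depend on the realizations, because $C$ can be compressed to the generated reducing subspaces and extended by zero. The relation is transitive, additive and positively homogeneous. It survives norm limits of $(T_1,\alpha,T_2,\beta)$ with $\|T_i\|<4$, by taking a weak cluster point of the operators $C$. If $T_1\preceq T_2$ act on one space and $\alpha=\beta$, then $C=1$ works.

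We show that the hypotheses give $\mu\to\nu$ for $\mu=\omega_\alpha$ and $\nu=\omega_\beta$. Let $\sigma=\nu-\mu$. Adding $\varepsilon\delta_{-2}I$ to $\mu$ and $\varepsilon\delta_2I$ to $\nu$ makes $\check\sigma\succ0$ on $[-1,1]$. This persists when each $T_i$ is replaced by a sufficiently close step function of $T_i$. So we may assume that $\mu,\nu$ have finite support in $[-2,2]$, and that $\hat\sigma(z)\succeq0$ for $|z|\ge z_0$, where $2<z_0<4$.

Let $\pi$ be a monic polynomial with $2l$ simple zeros in $[-2,2]$ that include the supports. Then $\pi\hat\sigma$ is a matrix polynomial of degree at most $2l-2$, positive semidefinite for $|z|\ge z_0$. Any such polynomial is a sum of terms $dd^T$ and $(z^2-z_0^2)dd^T$ with real polynomial vectors $d$ ([DS02]; [Zal16, Proposition 3.1]). Leading terms cannot cancel, so each term has degree at most $2l-2$. In terms of the second kind, multiply numerator and denominator by $z^2-z_0^2$. Then $\hat\sigma$ is a sum of functions
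$$\frac{d(z)d(z)^T}{\prod_{k=1}^n(z-a_k)(z-b_k)},\qquad \deg d<n,\quad -4<a_1<b_1<\dots<a_n<b_n<4. \tag{3}$$

By interlacing, $\prod\frac{z-b_k}{z-a_k}=1-\sum\frac{\gamma_k^2}{z-a_k}$ with real $\gamma_k\neq0$. Let $A=\operatorname{diag}(a_k)$ and $B=A+\gamma\gamma^T$, so that $B$ has eigenvalues $b_k$. By partial fractions there is a matrix $V$ with $V^T(z-A)^{-1}\gamma=d(z)/\prod(z-a_k)$. The Sherman–Morrison formula shows that (3) equals $V^T\big((z-B)^{-1}-(z-A)^{-1}\big)V$.

Summing, we obtain $\mu'\to\nu'$ with $\nu'-\mu'=\nu-\mu$. Hence $\mu+\mu'\to\mu+\nu'=\nu+\mu'$. Applying this $n$ times gives $n\mu+\mu'\to n\nu+\mu'$. Dividing by $n$ and letting $n\to\infty$ gives $\mu\to\nu$.

Now take $C$ as in (2), and set $U_1h=((1-C^*C)^{1/2}h,Ch)$ and $U_2h=(0,h)$. The total masses agree, so $\|C\alpha_i\|=\|\alpha_i\|$ and $U_1\alpha=U_2\beta$. With $U=[U_1\ U_2]$ and $D=t(T_1)\oplus(1-t(T_2))$, the inequality in (1) is equivalent to $U^*U\preceq D^{-1}$. This reads
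$$\begin{bmatrix}\varphi(T_1)&-C^*\\-C&\varphi(T_2)^{-1}\end{bmatrix}\succeq0,$$
which follows from (2). ∎

## 4. Encoding Systems of Measures

### 4.1. Relations that propagate

For $(X,Y)\in\mathcal D_S^\infty$ let
$$\mathcal E_X=\{\xi: g\xi=0,\ [X^k,Y^2]\xi=0\text{ for }k=1,2,3\}.$$
Define $\mathcal E_Y$ by exchanging $X$ and $Y$. Membership in either space is expressed by four polynomial relations.

**Lemma 4.1.** *The space $\mathcal E_X$ is invariant under $X$ and $Y^2$. The space $\mathcal E_Y$ is invariant under $Y$ and $X^2$.*

*Proof.* Let $A=X^4$, $W=Y^2$ and $\xi\in\mathcal E_X$, so that $W^2\xi=(1-A)\xi$. Then
$$\|WX\xi\|^2=\langle X^2W\xi,W\xi\rangle=\langle X^2\xi,W^2\xi\rangle=\langle(1-A)X\xi,X\xi\rangle.$$
Thus $\langle gX\xi,X\xi\rangle=0$, and $g\succeq0$ gives $gX\xi=0$. Using this,
$$\langle AW\xi,W\xi\rangle=\langle WX^3\xi,WX\xi\rangle=\langle A(1-A)\xi,\xi\rangle.$$
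Therefore
$$\langle gW\xi,W\xi\rangle=\big\langle\big((1-A)-A(1-A)-(1-A)^2\big)\xi,\xi\big\rangle=0.$$
So $gW\xi=0$, and $[X^4,W]\xi=-[g,W]\xi=0$. For $k\le3$ we now have $[X^k,W]X\xi=[X^{k+1},W]\xi=0$. Hence $X\xi\in\mathcal E_X$.

It follows that $WX^kW\xi=W^2X^k\xi=(1-A)X^k\xi=X^kW^2\xi$ for $k\le3$, so $W\xi\in\mathcal E_X$. The second statement is symmetric. ∎

Let $P,Q$ be the projections onto $\mathcal E_X,\mathcal E_Y$. Both commute with $X^2$ and $Y^2$. With $T=8X^4-4$, we have $X^2=u(T)$ and $Y^2=w(T)$ on both spaces. Consider the polynomials
$$\mathsf P=1-8XgX,\qquad \mathsf Q=1-8YgY,\qquad \mathsf R=\mathsf P\mathsf Q.$$
By Lemma 4.1, $XgX$ vanishes on $\mathcal E_X$, so its range is orthogonal to $\mathcal E_X$. The same holds for $YgY$ and $\mathcal E_Y$. Hence, for every vector $v$,
$$\mathsf Pv\in\mathcal E_X\ \Rightarrow\ \mathsf Pv=Pv,\qquad\quad \mathsf Qv\in\mathcal E_Y\ \Rightarrow\ \mathsf Qv=Qv. \tag{4}$$

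### 4.2. Systems of measures

**Definition 4.2.** A *system* $\Sigma$ consists of unknown finite signed measures $m_0,\dots,m_n$ on $\Omega$ with $n\geq1$, a positive integer $K$, and finitely many conditions. Each condition concerns a form $\sigma=\sum c_km_k$, where the $c_k$ are symmetric matrices over $\mathbb Q[u,w]$. It has one of three types:

- (a) $\sigma\succeq0$;
- (b) $\sigma$ is Löwner-positive;
- (c) $\sigma(\Omega)=0$.

A *solution* satisfies the conditions, has $m_0$ a probability measure, and has $\sum_{k\ge1}\|m_k\|\le K$ in total variation.

An equation $\sigma=0$ counts as two conditions of type (a).

**Theorem 4.3.** *From a system $\Sigma$ one can compute a sum of hermitian squares $f_\Sigma\in\mathbb Q\langle X,Y\rangle$ with the following properties.*

(i) *If $(X,Y,\xi)$ is a zero of $f_\Sigma$, then $\Sigma$ has a solution in which $m_0$ is a spectral measure of $8X^4-4$ and the other $m_k$ are differences of such measures.*

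(ii) *If $\Sigma$ has a solution supported in $[-2,2]$, then $f_\Sigma$ has a zero. If that solution has finite support, then $f_\Sigma$ has a matrix zero.*

*The degree of $f_\Sigma$ is bounded in terms of $n$, the number and sizes of the conditions, and the degrees of the $c_k$.*

The rest of this section proves the theorem.

### 4.3. A normal form

A *vector system* in unknowns $v_1,\dots,v_N$ consists of $\mathbb Q[u,w]$-linear forms $p_j,q_j$ in the $v_i$, for $1\le j\le J$, and two subtuples $\alpha,\beta$ of equal length. A solution consists of a self-adjoint $T$ and vectors $v_i$, not all zero, whose spectral measures live on $\Omega$ and satisfy
$$\omega_{p_j,q_j}=0\quad(1\le j\le J),\qquad uw\,\omega_\alpha\preccurlyeq w^2\omega_\beta. \tag{5}$$
Here $u,w$ act on vectors as $u(T),w(T)$.

**Lemma 4.4.** *From $\Sigma$ one can compute a vector system with the following properties.*

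(i) *Each of its solutions gives a solution of $\Sigma$ in which $m_0$ is a spectral measure of $T$ and the other $m_k$ are differences of such measures.*

(ii) *Each solution of $\Sigma$ supported in $[-2,2]$ gives a solution of the vector system with $\|T\|\le2$, in which $\alpha$ and $\beta$ lie in orthogonal reducing subspaces. Finite support gives finite dimension.*

*Proof.* Introduce vectors with spectral measures $m_0$ and $m_k^\pm$ for $k\ge1$. Put $m_k=m_k^+-m_k^-$ and $\bar m=m_0+\sum_k(m_k^++m_k^-)$. Add condition (c) for the form $\bar m-(K+1)m_0$. Choose an integer $\Lambda$ bounding the norms of all coefficient matrices on $\Omega$, so that $\Lambda\bar mI+\sigma\succeq0$ for every form $\sigma$. Rewrite the conditions as follows.

- Type (a) becomes $\sigma=\omega_\gamma$ for a new tuple $\gamma$.
- Type (b) becomes $\Lambda\bar mI\preccurlyeq\Lambda\bar mI+\sigma$.
- Type (c) becomes $\Lambda\bar mI\preccurlyeq\omega_\gamma$ and $\Lambda\bar mI+\sigma\preccurlyeq\omega_\gamma$ for a new tuple $\gamma$. If (c) holds and the supports lie in $[-2,2]$, an atom at $2$ serves as $\omega_\gamma$.

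Combine all order conditions block-diagonally into one condition $\mu\preccurlyeq\nu$. Introduce new tuples $\alpha,\beta$ with $uw\,\omega_\alpha=\mu$ and $w^2\omega_\beta=\nu$.

What remains are scalar equations $\sum_k\omega_{y_k,z_k}=0$, where $y_k,z_k$ are linear forms in the vectors. For each, introduce vectors $a_k,b_k$ and require instead
$$\omega_{a_k}=\omega_{y_k+z_k},\quad \omega_{b_k}=\omega_{y_k-z_k},\quad \omega_{a_k,a_l}=\omega_{b_k,b_l}=0\ (k\ne l),\quad \omega_{\sum a_k}=\omega_{\sum b_k}.$$
An equality $\omega_a=\omega_b$ means $\omega_{a+b,a-b}=0$, so we have reached the form (5).

If $m_0=0$ in a solution, then $\bar m=0$, and all the vectors vanish in the order they were introduced. So $m_0\neq0$, and rescaling gives (i).

For (ii), take the Jordan decompositions of the $m_k$. Add a common multiple of $m_0$ to $m_1^\pm$ to make $\bar m(\Omega)=K+1$. Then realize each new vector or tuple on its own direct summand. ∎

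### 4.4. The polynomial

Fix the vector system of Lemma 4.4. Put $L=N+J$, $c=2/(L+1)$, and $r_k=1/(k+2)$ for $0\le k\le L+1$. Define
$$\mathsf E_k=\prod_{l\ne k}\frac{\mathsf R-r_l}{r_k-r_l},\qquad \mathsf Z_j=\mathsf E_0X\mathsf E_{N+j}X\mathsf E_0,\qquad v_i=\mathsf E_0X\mathsf E_i\xi\quad(1\le i\le N).$$
Form $p_j,q_j,\alpha,\beta$ from these $v_i$, with $u=X^2$ and $w=Y^2$. Impose the following relations on $\xi$, for all $i$ and $j$.

- **(R1)** $\prod_k(\mathsf R-r_k)\xi=0$, $\quad\sum_i\mathsf E_iXv_i=c^2X^2\xi$, $\quad\mathsf Rv_i=\frac12v_i$.
- **(R2)** $\mathsf Z_jp_j=c^2X^2p_j$, $\quad\mathsf Z_jq_j=0$.
- **(R3)** $\pi\xi\in\mathcal E_X$ and $\mathsf Q\pi\xi\in\mathcal E_Y$, for every word $\pi$ in the letters $X,Y^2,\mathsf R$ that is no longer than the longest such word in (R1) and (R2).
- **(R4)** $\mathsf PY\mathsf Q\beta_i\in\mathcal E_X$, $\quad XY\mathsf Q\alpha_i=Y(2\mathsf P-1)Y\mathsf Q\beta_i$.

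These are finitely many relations $r\xi=0$ with $r\in\mathbb Q\langle X,Y\rangle$. Let $f_\Sigma=\sum r^*r$. The degree bound in Theorem 4.3 is clear from the construction.

### 4.5. From zeros to solutions

*Proof of Theorem 4.3(i).* Let $T=8X^4-4$ and $R=PQ|_{\mathcal E_X}$. The operator $R$ is self-adjoint and commutes with $X^2$ and $Y^2$. By (R3) and (4), all vectors in (R1) and (R2) lie in $\mathcal E_X$, and $\mathsf R$ may be replaced there by $R$.

We first exclude spectral mass at $\pm4$. Let $\xi_0,\xi_1\in\mathcal E_X$ be the projections of $\xi$ onto $\ker X$ and $\ker Y$.

- The vector $Q\xi-R\xi=8XgXQ\xi$ lies in the range of $X$. So $Q\xi_0=R\xi_0$, and hence $R^2\xi_0=R\xi_0$.
- The vector $\xi-Q\xi=8YgY\xi$ lies in the range of $Y$. So $Q\xi_1=\xi_1$, and hence $R\xi_1=\xi_1$.

Both vectors are also annihilated by $\prod(R-r_k)$, and no $r_k$ is $0$ or $1$. Thus $\xi_0=\xi_1=0$, so the spectral measures of $\xi$ and of the $v_i$ live on $\Omega$. In particular $X^2\xi\ne0$, and by (R1) the $v_i$ are not all zero.

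Let $Z_j$ be $\mathsf Z_j$ with $R$ in place of $\mathsf R$. It is self-adjoint on $\mathcal E_X$ and commutes with $T$. By (R2),
$$c^2u\,\omega_{p_j,q_j}=\omega_{Z_jp_j,q_j}=\omega_{p_j,Z_jq_j}=0.$$

Finally, (R3), (R4) and (4) give a tuple $V=XYQ\alpha=Y(2P-1)YQ\beta$. Since $Rv_i=\frac12v_i$, we have $\omega_{Q\alpha}=\frac12\omega_\alpha$ and $\omega_{Q\beta}=\frac12\omega_\beta$. The operator $T'=4-8Y^4$ agrees with $T$ on $\mathcal E_Y$, and it commutes with $Y$ and with the reflection $2P-1$. So the spectral measure of $V$ is $\frac12uw\,\omega_\alpha$ for $T$, and $\frac12w^2\omega_\beta$ for $T'$. As $T'-T=8g\succeq0$, we obtain (5). Now apply Lemma 4.4(i). ∎

### 4.6. From solutions to zeros

*Proof of Theorem 4.3(ii).* Take $T$ on $\mathcal K$ and vectors $\tilde v_i$ from Lemma 4.4(ii), with subtuples $\tilde\alpha,\tilde\beta$ in orthogonal reducing subspaces $\mathcal K_1,\mathcal K_2$. On any copy of a reducing subspace write $x=t(T)^{1/4}$ and $y=(1-t(T))^{1/4}$. Then $x^4,y^4\succeq\frac14$. Proposition 3.1 provides isometries $U_1,U_2$ into $\mathcal H_0=\mathcal K_1\oplus\mathcal K_2$ with
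$$U_1(xy\tilde\alpha)=U_2(y^2\tilde\beta),\qquad U_1x^4U_1^*+U_2y^4U_2^*\preceq1. \tag{6}$$

*The space.* Let $\mathcal G_0=\mathbb R^{L+1}\otimes\mathcal K$, with basis $e_0,\dots,e_L$ in the first factor. Let $\mathcal G_i=e_0\otimes\mathcal K_i$ for $i=1,2$. Let $\mathcal G_3$ be a new copy of $\mathcal K_2$, and put $\mathcal G=\mathcal G_0\oplus\mathcal G_3$.

Let $\Pi_j$ be the projection onto the reducing subspace generated by $\tilde p_j$. By (5), $\Pi_j\tilde q_j=0$. We define two operators on $\mathcal G$ that commute with $T$. The first is the reflection $O=\big((c\mathbf 1\mathbf 1^T-I)\otimes1\big)\oplus1$, where $\mathbf 1$ is the all-ones vector. The second is
$$R=\begin{cases}r_k&\text{on }e_k\otimes\mathcal K,\ 0\le k\le N,\\ r_{N+j}\Pi_j+r_{L+1}(1-\Pi_j)&\text{on }e_{N+j}\otimes\mathcal K,\\ \frac12&\text{on }\mathcal G_3.\end{cases}$$
The isometries
$$ah=(h,0),\quad a'h=(0,h),\quad bh=(\sqrt R\,h,\sqrt{1-R}\,h),\quad b'h=(\sqrt{1-R}\,h,-\sqrt R\,h)$$
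give two orthogonal decompositions $\mathcal G\oplus\mathcal G=a\mathcal G\oplus a'\mathcal G=b\mathcal G\oplus b'\mathcal G$. Let $\mathcal N,\mathcal N_X,\mathcal N_Y$ be new copies of $\mathcal K_1,\mathcal G,\mathcal G_0$, and put
$$\mathcal H=(\mathcal G\oplus\mathcal G)\oplus\mathcal N\oplus\mathcal N_X\oplus\mathcal N_Y\oplus\mathcal H_0.$$

*The operators.* We say that $X$ *exchanges* two orthogonal copies of a space if it acts on their sum as $\left[\begin{smallmatrix}0&x\\x&0\end{smallmatrix}\right]$. For $Y$ we use $y$ in place of $x$.

- $X$ exchanges $a'\mathcal G$ with $\mathcal N_X$, and $\mathcal N$ with $U_1\mathcal K_1$. It acts as $xO$ on $a\mathcal G$, as $(x^4-\frac18y^{-2})^{1/4}$ on $\mathcal N_Y$, and as $0$ on the rest of $\mathcal H_0$.
- $Y$ exchanges $b'\mathcal G_0$ with $\mathcal N_Y$, $b\mathcal G_1$ with $\mathcal N$, $b\mathcal G_2$ with $b\mathcal G_3$, and $b'\mathcal G_3$ with $U_2\mathcal K_2$. It acts as $y$ on the rest of $b\mathcal G$, as $(y^4-\frac18x^{-2})^{1/4}$ on $\mathcal N_X$, and as $0$ on the rest of $\mathcal H_0$.

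The fourth roots exist because $x^4,y^4\succeq\frac14$. The operator $g$ is block diagonal on the five summands of $\mathcal H$. Its first four blocks are $0$, $0$, $\frac18x^{-2}$ and $\frac18y^{-2}$, and its last block is positive semidefinite by (6). So $(X,Y)\in\mathcal D_S^\infty$.

*The relations.* By construction, $a\mathcal G\subseteq\mathcal E_X$ and $b\mathcal G\oplus\mathcal N\subseteq\mathcal E_Y$. From the blocks of $g$ we get $\mathsf P=aa^*$ on $\mathcal G\oplus\mathcal G$ and $\mathsf Q=bb^*$ on $\mathcal G_0\oplus\mathcal G_0$. So for $h\in\mathcal G_0$,
$$Xah=a(xOh),\qquad Y^2ah=a(y^2h),\qquad \mathsf Qah=b(\sqrt R\,h),\qquad \mathsf Rah=a(Rh).$$

Take $\xi=a\big(\sum_{i=1}^Ne_i\otimes(cx)^{-1}\tilde v_i\big)$, which is nonzero. Then (R3) holds. All off-diagonal entries of $c\mathbf 1\mathbf 1^T-I$ equal $c$. Hence
$$v_i=a(e_0\otimes\tilde v_i),\qquad \mathsf E_iXv_i=a(e_i\otimes cx\tilde v_i),\qquad \mathsf Z_j\,a(e_0\otimes h)=a(e_0\otimes c^2x^2\Pi_jh).$$
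This gives (R1) and (R2).

The first part of (R4) holds because $\mathsf P$ maps $\mathcal G\oplus\mathcal G$ into $a\mathcal G$. On $\mathcal G_3$ we have $(2\mathsf P-1)b=b'$. Therefore
$$XY\mathsf Q\alpha=\tfrac1{\sqrt2}U_1(xy\tilde\alpha),\qquad Y(2\mathsf P-1)Y\mathsf Q\beta=\tfrac1{\sqrt2}U_2(y^2\tilde\beta),$$
and these agree by (6). So $(X,Y,\xi)$ is a zero. If $\mathcal K$ is finite-dimensional, then so is $\mathcal H$. ∎

## 5. A Polynomial without Matrix Minimizers

Let $\omega_0$ be the arcsine law, that is, the distribution of $2\cos\theta$ for uniform $\theta$. Let $H$ belong to the Hardy space $H^1$ and have real Taylor coefficients. We regard the even function $\operatorname{Re}H(e^{i\theta})$ as a function of $\tau=2\cos\theta$. By Poisson's formula, the measure $\sigma=(\operatorname{Re}H)\,\omega_0$ satisfies
$$\sigma(\Omega)=H(0),\qquad \hat\sigma(\zeta+\zeta^{-1})=\frac{\zeta H(\zeta)}{1-\zeta^2}\quad(\zeta\in(-1,1),\ \zeta\ne0). \tag{7}$$
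Define polynomials $\tau_n$ by $\tau_n(\zeta+\zeta^{-1})=\zeta^n+\zeta^{-n}$, and put
$$W_1=\begin{bmatrix}\tau_1&\tau_2\\\tau_2&\tau_3\end{bmatrix},\qquad W_2=W_1-\begin{bmatrix}\tau_2&\tau_3\\\tau_3&\tau_4\end{bmatrix}.$$

**Lemma 5.1.** *Let $m$ be a probability measure on $\Omega$. Then $W_1m$ and $W_2m$ are both Löwner-positive if and only if $m=\omega_0$.*

*Proof.* Let $h(\zeta)=(1,\zeta)^T$. On the unit circle, $W_1=\operatorname{Re}(2\zeta hh^T)$ and $W_2=\operatorname{Re}(2\zeta(1-\zeta)hh^T)$. By (7), $\omega_0$ has the required property.

Conversely, fix $z=\zeta+\zeta^{-1}>4$ with $0<\zeta<1$, and let $y_n=\widehat{\tau_nm}(z)$. We have $\tau\tau_n=\tau_{n+1}+\tau_{n-1}$, and $\int\tau_n\,dm=0$ for $n=1,2,3$. So $y_{n+1}+y_{n-1}=zy_n$ for these $n$. Hence $y_n=p\zeta^n+q\zeta^{-n}$ for $0\le n\le4$, with real $p,q$.

Test the two Cauchy transforms on the vector $(\zeta,-1)$. This gives $q\zeta^{-1}\ge0$ and $q(\zeta^{-1}-\zeta^{-2})\ge0$, so $q=0$. Thus $y_1=\zeta y_0$, which says $z\hat m(z)-1=2\zeta\hat m(z)$. Therefore $\hat m(z)=\zeta/(1-\zeta^2)=\hat\omega_0(z)$ for all $z>4$, and $m=\omega_0$. ∎

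**Theorem 5.2.** *There is a sum of hermitian squares $f\in\mathbb Q\langle X,Y\rangle$ with $f_\star=0$ such that, for every minimizer, the absolutely continuous spectrum of $X^4$ contains $[\frac14,\frac34]$. In particular, $f$ is positive definite at every matrix point of the planar TV screen, and no relaxation has a flat optimal solution.*

*Proof.* Apply Theorem 4.3 to the system requiring that $m_1=0$ and that $W_1m_0$ and $W_2m_0$ be Löwner-positive. By Lemma 5.1, its only solution has $m_0=\omega_0$. ∎

**Corollary 5.3.** *Let $d$ be the degree of this polynomial. For every $s$ there is a nonempty open set of symmetric polynomials of degree at most $d$ that have no flat optimal solution at any level up to $s$.*

*Proof.* By compactness, the smallest eigenvalue of $f$ over matrix points of size less than $2^{s+1}$ exceeds $f_\star$. Both quantities are continuous in the coefficients. So nearby polynomials have no minimizer of such a size, and Theorem 2.1 applies. ∎

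## 6. Matrix Functions with Positive Real Part

We use standard facts about Hardy spaces [Gar07], and write $\langle A,B\rangle=\operatorname{tr}AB$ for symmetric matrices.

**Definition 6.1.** A *disc problem* is a finite list of equations
$$\langle N_j,F(\zeta)\rangle=\zeta\,\langle N_j',F(\zeta)\rangle \tag{8}$$
with rational symmetric matrices $N_j,N_j'$. One of the equations must read $\operatorname{tr}F=K'F_{11}$ for some integer $K'$. A *solution* is a holomorphic function $F$ on the unit disc, with real symmetric Taylor coefficients, that satisfies (8), $F_{11}=1$ and $\operatorname{Re}F\succeq0$.

The trace equation makes $\operatorname{Re}F$ the Poisson integral of a bounded even function $M(\theta)\succeq0$. Conversely, such an $M$ determines $F$, and the entries of $F$ lie in $H^2$. Equations with $N_j'=0$ are pointwise linear equations on $M$. Statements about functions of $\theta$ are meant almost everywhere.

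**Theorem 6.2.** *From $D\in\mathbb Z[n_1,\dots,n_r]$, $r\geq1$, one can compute a disc problem that is solvable if and only if $D$ has no integer zero. The matrix size and the number of equations are bounded in terms of $r$ and $\deg D$.*

### 6.1. A curve that approaches every lattice point

Let $\chi_1=\operatorname{sgn}\cos\theta$. Given an even function $\chi_j$ with values $\pm1$, let $G_j$ be the $H^2$ function with real coefficients and boundary values $\chi_j+i\ell_j$. Put
$$\rho_j=\operatorname{Re}2^{G_j}=2^{\chi_j}\cos(\ell_j\log2),\qquad \psi_j=\operatorname{Re}\frac1{2+G_j},\qquad \chi_{j+1}=\operatorname{sgn}(\chi_j\rho_j).$$
By induction, $\chi_j(\theta+\pi)=-\chi_j(\theta)$, so $G_j$ is odd, nonconstant and vanishes at $0$. A nonconstant $H^2$ function takes no value on a boundary set of positive measure. So $\rho_j\ne0$ almost everywhere, and the recursion makes sense. Also $\psi_j>0$ and
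$$\ell_j^2=(2+\chi_j)/\psi_j-(2+\chi_j)^2. \tag{9}$$
Let $\kappa=\pi/(2\log2)=2.266\ldots$, and let $\Gamma$ be the set of odd multiples of $\kappa$.

**Lemma 6.3.** *For every point of $\Gamma^{r+1}$ and every neighborhood of it, there is an arc on which $\lambda=(\ell_1,\ell_3,\dots,\ell_{2r+1})$ lies in that neighborhood.*

*Proof.* Call an open arc a *$j$-arc* if $\chi_j$ equals a constant $c$ on it and equals $-c$ on an adjacent arc at each end. There is a $1$-arc. On a $j$-arc,
$$\ell_j(\theta)=\frac1{2\pi}\int\cot\frac{\theta-\phi}2\,(\chi_j(\phi)-c)\,d\phi.$$
The factor $\chi_j-c$ vanishes on the arc and has one sign. So $\ell_j'$ has one sign, and near either end $|\ell_j'|$ is at least a constant divided by the distance to that end. Thus $\ell_j$ maps the arc homeomorphically onto $\mathbb R$.

The points where $\ell_j\in\Gamma$ therefore cut a $j$-arc into $(j+1)$-arcs, which accumulate at both of its ends. Given $\gamma\in\Gamma$, take a $(j+1)$-arc ending at the point where $\ell_j=\gamma$. It contains $(j+2)$-arcs on which $\ell_j$ is arbitrarily close to $\gamma$. Repeat this for $j=1,3,\dots,2r+1$. ∎

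### 6.2. Forcing the curve

We build a disc problem by adding matrix indices and equations, leaving the trace equation to the end. Each index $k$ comes with an *intended function* $v_k$, which is even, real, and bounded by a computable constant. We take $v_1=1$, and the equations will hold for $M=vv^T$.

We say that $v_k$ is *pinned* if $M_{1k}=v_k$ and $M_{kk}=v_k^2$ for every bounded even $M\succeq0$ with $M_{11}=1$ that satisfies the equations. In that case $e_k-v_ke_1\in\ker M$, so $M_{kl}=v_kM_{1l}$ for all $l$.

Adding an index $h$ with $v_h=v_kv_l$ and the equation $M_{1h}=M_{kl}$ copies an entry into the first row. By repeating this, we can make any product of an entry with pinned functions equal to an entry. So we can impose pointwise linear equations whose coefficients are rational polynomials in pinned functions. We can also impose such inequalities, by equating an expression with a new diagonal entry.

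**Lemma 6.4.** *For each $j$, the functions $\chi_j,\rho_j,\psi_j$ can be pinned by finitely many equations.*

*Proof.* The equations $F_{12}=\zeta F_{11}$ and $2F_{22}-F_{11}=\zeta F_{12}$ pin $v_2=\cos\theta$.

Suppose $p$ is a polynomial in pinned functions and is nonzero almost everywhere. Then $M_{kk}=1$ and $pM_{1k}\ge\pm p$ pin $v_k=\operatorname{sgn}p$, because $|M_{1k}|\le1$. It therefore suffices to pin $\rho_j$ and $\psi_j$ once $\chi=\chi_j$ is pinned.

Let $H$ be $2^{G_j}$ or $1/(2+G_j)$. Then $H$ is bounded and $|H-c|=\varrho$ on the circle, where
$$(H(0),c,\varrho)=\Big(1,\ 0,\ \frac{5+3\chi}4\Big)\quad\text{or}\quad\Big(\frac12,\ \frac{2-\chi}6,\ \frac{2-\chi}6\Big),$$
respectively. We claim that $H$ is the only $\tilde H\in H^2$ with $\tilde H(0)=H(0)$ and $|\tilde H-c|\le\varrho$ on the circle.

- In the first case, $\tilde H2^{-G_j}$ is bounded by $1$ and equals $1$ at the origin, so it is constant.
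- In the second case, $\operatorname{Re}\tilde H\ge(2+\chi)|\tilde H|^2$ on the circle. So $\operatorname{Re}(1/\tilde H)$ is a positive harmonic function with boundary values at least $2+\chi$. It therefore dominates $2+\operatorname{Re}G_j$ in the disc. Equality holds at the origin, hence everywhere, and $\tilde H=H$.

Now add indices $h,k,l$ whose intended functions are the real parts of $(H-H(0))/\zeta$, $H$ and $\zeta H$. With $y=e_k-ce_1$ and $z=\cos\theta\,e_k-e_l$, impose
$$F_{1k}-H(0)F_{11}=\zeta F_{1h},\qquad F_{1l}=\zeta F_{1k},\qquad \sin^2\theta\;y^TMy+z^TMz=\varrho^2\sin^2\theta.$$
These hold for $M=vv^T$.

For any other $M$ satisfying them, put $\tilde H=F_{1k}$. Then $\tilde H(0)=H(0)$, $y^TMe_1=\operatorname{Re}\tilde H-c$ and $z^TMe_1=\sin\theta\operatorname{Im}\tilde H$. The Cauchy–Schwarz inequality gives $|\tilde H-c|\le\varrho$, so $\tilde H=H$. Equality must then hold in Cauchy–Schwarz, which gives $M_{kk}=M_{1k}^2$. Thus $\operatorname{Re}H$ is pinned. ∎

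### 6.3. Proof of Theorem 6.2

We penalize distance from a lattice, as Richardson did [Ric68]. An extra variable stands in for the constant $\kappa$; compare [Lac03].

Let $e=\max(1,\deg D)$ and
$$D_1(m)=\prod_{\epsilon\in\{\pm1\}^r}2^eD\Big(\frac{\epsilon_1m_1-1}2,\dots,\frac{\epsilon_rm_r-1}2\Big).$$
This integer polynomial is even in each variable. It has a zero in odd integers if and only if $D$ has an integer zero. Let $D_2(\lambda_0,\dots,\lambda_r)$ be its homogenization of degree $2^re$, and put
$$E(\lambda)=(\lambda_0^2-5)^2+D_2(\lambda)^2.$$
Then $E$ is even in each variable.

If $D$ has an integer zero, then $E=(\kappa^2-5)^2<1$ at some point of $\Gamma^{r+1}$. Otherwise $E\ge2$ on all of $\Gamma^{r+1}$. Indeed, either $\lambda_0^2\ge9\kappa^2$, or $\lambda_0=\pm\kappa$ and $|D_2|\ge\kappa^2$.

Compute an integer $K_0$ such that $B(\lambda)=K_0(1+|\lambda|^2)^{\deg E}$ bounds $|\nabla E|$ on the cube of half-side $3$ centered at $\lambda$. With $\lambda$ as in Lemma 6.3, put
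$$\Phi=E(\lambda)-1+25B(\lambda)^2\sum_{i=0}^r\rho_{2i+1}^2.$$
If $D$ has an integer zero, then $\Phi<0$ on an arc, by Lemma 6.3.

Suppose $D$ has no integer zero, and let $\lambda'$ be a point of $\Gamma^{r+1}$ nearest to $\lambda$. Then
$$|\lambda_i-\lambda_i'|\le\kappa|\cos(\lambda_i\log2)|\le5|\rho_{2i+1}|.$$
Also $E(\lambda)\ge2-B|\lambda-\lambda'|\ge1-B^2|\lambda-\lambda'|^2$. Hence $\Phi\ge0$.

By (9), multiplying $\Phi$ by a suitable power of $\prod_j\psi_j$ gives a rational polynomial in the pinned functions of Lemma 6.4. Impose that this polynomial is nonnegative. Finally choose an integer $K'$ exceeding the computed bound on $\sum v_k^2$. Add one index, with intended function $(K'-\sum v_k^2)^{1/2}$, and impose $\operatorname{tr}F=K'F_{11}$.

If $D$ has no integer zero, then $vv^T$ defines a solution. If it has one, there is no solution. The size bound is clear from the construction. ∎

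## 7. Undecidability on the TV Screen

By the Davis–Putnam–Robinson–Matiyasevich theorem [Mat93], there is an integer polynomial $D(m,n_1,\dots,n_r)$ for which the set of $m\in\mathbb N$ such that $D(m,\cdot)$ has an integer zero is not recursive. By Theorem 6.2, solvability is therefore undecidable for disc problems of bounded size.

### 7.1. Strict positivity

**Theorem 7.1.** *There is a $d$ such that no algorithm decides, given a sum of hermitian squares $f\in\mathbb Q\langle X,Y\rangle$ of degree at most $d$, whether $f_\star>0$ on the planar TV screen.*

*Proof.* Given a disc problem, we form a system $\Sigma$. Its unknowns are $m_0$, the entries of a symmetric matrix measure $\mathbf M$, and one measure $e_j$ for each equation (8). Write $a_j=\langle N_j',\mathbf M\rangle$ and $b_j=\langle N_j,\mathbf M\rangle$. We require $\mathbf M\succeq0$, $\mathbf M_{11}=m_0$ and $\operatorname{tr}\mathbf M=K'm_0$. We also require Löwner-positivity of $W_2m_0$ and of each
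$$\sigma_j=\begin{bmatrix}\tau_1m_0&\tau_2m_0&b_j\\\tau_2m_0&\tau_3m_0&\tau b_j-a_j\\b_j&\tau b_j-a_j&e_j\end{bmatrix}.$$

Suppose $F$ solves the disc problem, and let $H_j=\langle N_j',F\rangle$. Take $m_0=\omega_0$, $\mathbf M=M\omega_0$ and $e_j=\frac12\operatorname{Re}(\zeta H_j^2)\,\omega_0$. Then
$$\sigma_j=\operatorname{Re}(2\zeta hh^T)\,\omega_0\qquad\text{with }h=(1,\zeta,H_j/2)^T,$$
and this is Löwner-positive by (7). The entries of $M$ are bounded by $K'$, and $\|e_j\|\le\|\operatorname{Re}H_j\|_\infty^2$. So a suitable bound $K$ can be computed from the disc problem. With this $K$, the system has a solution supported in $[-2,2]$.

Conversely, suppose $\Sigma$ has a solution. By Lemma 5.1, $m_0=\omega_0$. So $\mathbf M=M\omega_0$ with $M$ bounded. Let $F$ be the corresponding holomorphic function.

Let $z=\zeta+\zeta^{-1}>4$ with $0<\zeta<1$. By (7), the quadratic form of $\hat\sigma_j(z)\succeq0$ vanishes on $(\zeta,-1,0)$. This vector therefore lies in the kernel. Since $b_j(\Omega)=0$, the third row gives $\zeta\hat b_j=z\hat b_j-\hat a_j$, that is, $\hat b_j=\zeta\hat a_j$. By (7) this is equation (8) for small $\zeta>0$, and hence for all $\zeta$. So $F$ solves the disc problem.

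By Theorem 4.3, $(f_\Sigma)_\star=0$ if and only if the disc problem is solvable, and $\deg f_\Sigma$ is bounded. ∎

### 7.2. Matrix minimizers and flatness

**Theorem 7.2.** *There is a $d$ such that no algorithm decides, given a sum of hermitian squares $f\in\mathbb Q\langle X,Y\rangle$ of degree at most $d$ with $f_\star=0$ on the planar TV screen, whether $f$ has a matrix minimizer. Equivalently, no algorithm decides whether some relaxation has a flat optimal solution.*

*Proof.* We encode the dual of a disc problem. A certificate of unsolvability will supply the slack needed to replace the arcsine law by a finitely supported measure.

The unknowns of $\Sigma$ are $m_0$, scalar measures $\varepsilon_\pm$ and $\sigma_0$, one scalar measure $\sigma_j$ for each equation (8), and a symmetric matrix measure $\sigma$. We take $K=1$ and write $E_{11}$ for the matrix unit. The conditions are:

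- $\varepsilon_\pm\ge0$ and $(\sigma_0+\varepsilon_++\varepsilon_-)(\Omega)=0$;
- $W_im_0+(\varepsilon_+-\varepsilon_-)I$ is Löwner-positive for $i=1,2$;
- $\sigma$ is Löwner-positive, and

$$\tau\sigma=8uw\Big(E_{11}\sigma_0+\sum_j\big((4+8uw)N_j-\tau N_j'\big)\sigma_j\Big). \tag{10}$$

Taking $m_0=\omega_0$ and all other unknowns zero gives a solution. So $(f_\Sigma)_\star=0$.

Put $\eta=\tau/(4+8uw)\in(-1,1)$. Since $(8uw)^2=16-\tau^2$, we have
$$\frac{8uw}{4-\gamma\tau}=\frac{1-\eta^2}{1-2\gamma\eta+\eta^2}.$$
For a finite measure $\mathbf M\succeq0$ on $[-1,1]$, the function
$$F(\zeta)=\int\frac{1-\zeta^2}{1-2\gamma\zeta+\zeta^2}\,d\mathbf M(\gamma)$$
has real coefficients and $\operatorname{Re}F\succeq0$. Equation (10) and Fubini's theorem give
$$\int\langle\check\sigma,d\mathbf M\rangle=\int F_{11}(\eta)\,d\sigma_0+\sum_j\int(4+8uw)\,\langle N_j-\eta N_j',F(\eta)\rangle\,d\sigma_j. \tag{11}$$
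Fubini's theorem applies if $\operatorname{tr}F$ is bounded on $(-1,1)$, and also if $\sigma_0$ and the $\sigma_j$ have finite support.

*Suppose the disc problem has a solution $F$.* It has the above form, with $\mathbf M$ the image of $M(\theta)\,d\theta/2\pi$ under the cosine. For any solution of $\Sigma$, the left side of (11) is nonnegative and the right side equals $\sigma_0(\Omega)$. This forces $\varepsilon_\pm=0$, and then $m_0=\omega_0$ by Lemma 5.1. By Theorem 4.3(i), $f_\Sigma$ has no matrix minimizer.

*Suppose the disc problem has no solution.* Let $\sigma_0$ and the $\sigma_j$ range over finitely supported measures on $[-2,2]\setminus\{0\}$. Define $\sigma$ away from $0$ by (10), and choose its atom at $0$ so that $\sigma(\Omega)=0$. The pairs $(\check\sigma,-\sigma_0(\Omega))$ form a linear subspace of $C([-1,1],\mathbb S)\oplus\mathbb R$, where $\mathbb S$ is the space of symmetric matrices.

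We claim that some such pair has $\check\sigma\succ0$ on $[-1,1]$ and $\sigma_0(\Omega)<0$. Otherwise the Hahn–Banach theorem gives $\mathbf M\succeq0$ and $c\ge0$, not both zero, with $\int\langle\check\sigma,d\mathbf M\rangle=c\,\sigma_0(\Omega)$ on the whole subspace. Taking point masses in (11) shows that $F_{11}=c$ and that (8) holds on an interval, hence identically. If $c=0$, the trace equation gives $\mathbf M=0$. So $c>0$, and $F/c$ solves the disc problem. This contradiction proves the claim.

Take such a pair, with $\sigma_0(\Omega)=-2\epsilon$, and let $\varepsilon_\pm=\epsilon\delta_{\pm2}$. Scale these measures down until the bound $K=1$ holds. For $n\ge3$, let $m_0$ be the uniform measure on the points $2\cos\frac{(2k-1)\pi}{2n}$, $1\le k\le n$. It annihilates $\tau_1,\dots,\tau_4$, so $W_im_0$ has total mass zero.

As $n\to\infty$, the transform $(W_im_0)\check{\ }$ converges uniformly on $[-1,1]$ to $(W_i\omega_0)\check{\ }\succeq0$. The transform of $\varepsilon_+-\varepsilon_-$ is strictly positive there. So for large $n$ we have a finitely supported solution in $[-2,2]$. By Theorem 4.3(ii), $f_\Sigma$ has a matrix minimizer.

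Thus $f_\Sigma$ has a matrix minimizer exactly when the disc problem is unsolvable, and its degree is bounded. The equivalence with flatness was noted in Subsection 2.2. ∎

**Corollary 7.3.** *Among the polynomials in Theorem 7.2 that have a flat optimal solution, the first level at which one occurs is not bounded by any computable function of the polynomial.*

*Proof.* For a given level, the existence of a flat optimal solution is decidable by Tarski's theorem. A computable bound would therefore contradict Theorem 7.2. ∎

**Remark 7.4.** Theorems 5.2, 7.1 and 7.2 hold for the constraint $1-\sum_{i=1}^nX_i^4\succeq0$ for every $n\ge2$, with the same polynomials in $X_1,X_2$. Indeed, feasible tuples restrict to feasible pairs, and feasible pairs extend by zeros.

## 8. Concluding Remarks

Replacing the squares in the nc ball by fourth powers turns exact eigenvalue optimization from a single semidefinite program into an undecidable problem, already in two variables. In one variable the problem is the minimization of a polynomial on $[-1,1]$, so two is the smallest possible number.

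For the polynomials of Theorems 5.2 and 7.2, every relaxation returns the exact value $0$. What fails there is the extraction of a minimizer. By Corollary 7.3, no computable choice of the iteration limit lets the randomized algorithm of [KP16] find a flat solution whenever one exists.

Our results do not cover the degrees up to six used in [KP16, Table 1]. They also leave three questions open: whether almost every polynomial on the planar TV screen has a flat optimal solution at some level, whether the non-strict inequality $f_\star\ge0$ is decidable there, and whether every polynomial has a matrix minimizer on the bent TV screen.
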